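# A counting proof of the approximation guarantee for conditioned basis array factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioned basis array factorization (CBAF) compresses a data array by keeping, in each direction, the most energetic vectors of a prescribed orthonormal basis. Gong et al. (2016) proved that, for third-order arrays, its reconstruction error is at most three times that of the best selection of the same size from the same bases. Their proof tracks the residuals of successive truncations. We replace it with one count: in an array of order $N$, every lost coefficient lies in at least one and at most $N$ discarded slices. This gives the factor $\sqrt N$, familiar from the higher-order singular value decomposition, and hence $\sqrt3$ in place of $3$. An example adapted from Fahrbach and Ghadiri (2025) shows that no smaller factor holds for CBAF.

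**Keywords**

Array factorization, basis selection, approximation algorithm, double counting

## 1. Introduction

Recordings of animal motion are naturally stored as arrays indexed by body position, time and trial. To turn such recordings into gaits for snake robots, Gong et al. (2014, 2016) developed CBAF, which describes an array using a few vectors from bases chosen in advance, such as sinusoids. Finding the best vectors is NP-hard, because the value of a vector in one direction depends on what is kept in the others. CBAF ignores this interaction and ranks the vectors in each direction separately. The main theorem of Gong et al. (2016, Theorem A.2) states that, for third-order arrays, doing so increases the error by a factor of at most 3.

This paper proves that theorem by asking what CBAF minimizes exactly. The answer is the total energy of the discarded basis vectors. For every selection, this total consists of the same squared coefficients as the squared error, each repeated between 1 and $N$ times. A selection that minimizes the first quantity therefore minimizes the second to within a factor $N$.

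Section 2 reviews earlier work, sets up the problem and gives an example showing that the bound is sharp. The appendix proves the guarantee (Theorem A.2), using only the expansion of an array in an orthonormal basis. It also contains an independent short proof of the accompanying NP-hardness result (Theorem A.1).

## 2. Conditioned basis array factorization

### 2.1. Error bounds for array factorization

Gong et al. (2016) truncate one direction at a time, which produces three intermediate reconstructions and three residual arrays. Their Lemma A.1 bounds the final error by the sum of the residual norms. Their Lemma A.2 introduces a second family of errors, obtained by truncating each direction alone. It compares these first with the residual norms and then with the optimal error.

The closest other result is the $\sqrt N$ guarantee for the truncated higher-order singular value decomposition (HOSVD) (De Lathauwer et al., 2000, Property 10; Hackbusch, 2019, Theorem 10.2). That theorem concerns singular vectors, but its proof can be adapted to prescribed bases, and this adaptation is the simplest earlier route we know. It has two parts, proved separately:

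1. The squared error is bounded by the sum of the squared one-direction truncation errors. This is done by summing core entries (De Lathauwer et al., 2000) or by telescoping orthogonal projections (Vannieuwenhoven et al., 2012).
2. Each one-direction error is bounded by the optimal error. This uses a best-approximation property of the truncated unfolding, with the unfolding of the optimal array as a competitor.

Ghadiri et al. (2023) use the sum in the first part as a surrogate objective for choosing ranks.

We keep that surrogate and the entrywise view of De Lathauwer et al. The simplification is that all selections from prescribed bases share one core array, so a single exact count bounds the surrogate from both sides. The second part of the argument then needs no separate proof, and unfoldings, one-direction reconstructions and successive residuals are never introduced.

The counting device itself is old. It is the folklore reason why the $r$ vertices of least degree in a graph touch at most twice as many edges as any other $r$ vertices; see Gandhi and Kortsarz (2015) for weighted versions of that problem. Here basis vectors play the role of vertices, and core entries the role of edges.

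### 2.2. Mathematical preliminaries

Let $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$, with entries $a_i$ indexed by $i=(i_1,\dots,i_N)$. Arrays carry the inner product $\langle\mathcal A,\mathcal B\rangle=\sum_i a_ib_i$ and the associated norm.

**Definition.** The *conditioned bases* are fixed orthonormal bases $u^{(k)}_1,\dots,u^{(k)}_{I_k}$ of $\mathbb R^{I_k}$, one for each direction $k=1,\dots,N$.

**Definition.** The *core array* has entries $c_i=\langle\mathcal A,\mathcal T_i\rangle$, where $\mathcal T_i=u^{(1)}_{i_1}\otimes\cdots\otimes u^{(N)}_{i_N}$.

There are $I_1\cdots I_N$ arrays $\mathcal T_i$, and $\langle\mathcal T_i,\mathcal T_l\rangle=\prod_k\langle u^{(k)}_{i_k},u^{(k)}_{l_k}\rangle$. They therefore form an orthonormal basis, and $\mathcal A=\sum_i c_i\mathcal T_i$.

### 2.3. Selecting from conditioned bases

Fix target ranks $R_k$ with $1\le R_k\le I_k$.

**Definition.** A *selection* is a product $K=K_1\times\cdots\times K_N$, where $K_k\subseteq\{1,\dots,I_k\}$ and $|K_k|=R_k$. Its *reconstruction* is $\mathcal A_K=\sum_{i\in K}c_i\mathcal T_i$, and its *error* is $e(K)=\|\mathcal A-\mathcal A_K\|$.

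This is the reconstruction from the truncated core used by Gong et al. (2016), written in coordinates. By orthonormality,

$$
e(K)^2=\Big\|\sum_{i\notin K}c_i\mathcal T_i\Big\|^2=\sum_{i\notin K}c_i^2. \tag{1}
$$

*Low rank optimal reconstruction* (LROR) asks for a selection with the least error, which we denote by $e^*$. By (1), this is the same as maximizing $\sum_{i\in K}c_i^2$.

**Definition.** The *energy* of $u^{(k)}_j$ is the sum of squares over the corresponding slice of the core,

$$
E^{(k)}_j=\sum_{i:\;i_k=j}c_i^2. \tag{2}
$$

**Algorithm 1.** CBAF (Gong et al., 2016).

1. Compute the core array and the energies (2).
2. For each $k$, let $J_k$ index the $R_k$ largest energies in direction $k$, breaking ties arbitrarily.
3. Return $J=J_1\times\cdots\times J_N$.

Theorem A.2 shows that $e(J)\le\sqrt N\,e^*$.

### 2.4. Worst-case array: An example

The following array shows that the factor $\sqrt N$ cannot be reduced. It is the HOSVD example of Fahrbach and Ghadiri (2025, Definition 3.1), with one entry added to avoid a tie when $N=2$.

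Take $N\ge2$, $\varepsilon>0$, $I_k=3$, $R_k=2$ and the standard bases, so that the array is its own core. Its nonzero entries are:

- $\sqrt{1+\varepsilon}$ at $(1,\dots,1)$;
- $1$ at each of the $N$ positions with one coordinate equal to 2 and all others equal to 3;
- $1$ at $(3,\dots,3)$, which is the added entry.

In every direction the three energies are $1+\varepsilon$, $1$ and $N$. CBAF thus returns $J=\{1,3\}^N$, with $e(J)^2=N$. The selection $K=\{2,3\}^N$ has $e(K)^2=1+\varepsilon$. Hence

$$
e(J)\ge\sqrt{\frac{N}{1+\varepsilon}}\;e^*,
$$

and $\varepsilon$ can be arbitrarily small. Both extremes of the count occur here. Each nonzero entry lost by $J$ lies in one of its discarded slices, while the only nonzero entry lost by $K$ lies in all $N$ of its discarded slices.

## 3. Conclusions and future work

For fixed orthonormal bases and fixed ranks, CBAF exactly minimizes a version of the squared error in which each term is repeated between 1 and $N$ times. This observation proves the guarantee of Gong et al. (2016) with the best possible constant, for arrays of every order. The example in Section 2.4 limits only CBAF. Whether another efficient selection rule achieves a smaller factor is a question that this paper does not address.

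## Appendix: Hardness and approximation of basis selection

### Optimal selection is NP-hard

**Definition.** The decision version of LROR asks, given an array, conditioned bases, ranks and a number $L$, whether some selection $K$ satisfies $\sum_{i\in K}c_i^2\ge L$.

Gong et al. (2016) reduce from a biclique problem. We start instead from CLIQUE: deciding whether a simple graph has $r$ pairwise adjacent vertices, with $r$ part of the input, is NP-complete (Karp, 1972). Encoding a clique through vertex–edge incidences is a standard device, used for bicliques by Johnson (1987).

**Theorem A.1** (Gong et al., 2016). *LROR is NP-hard for third-order arrays.*

*Proof.* Let $G=(V,F)$ and $r$ be an instance of CLIQUE, and put $q=\binom r2$. We may assume $2\le r\le|V|$ and $q\le|F|$, since all other instances are decided immediately.

*Reduction:* Take the vertex–edge incidence matrix of $G$ as a $|V|\times|F|\times1$ array, with standard bases, ranks $(r,q,1)$ and $L=2q$. This takes polynomial time.

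*Equivalence:* A selection consists of $r$ vertices and $q$ edges, and $\sum_{i\in K}c_i^2$ counts the incidences between them. The count reaches $2q$ exactly when every chosen edge has both ends among the chosen vertices. Such a selection exists exactly when some $r$ vertices span $\binom r2$ edges, that is, form a clique. ∎

### Approximation guarantee for CBAF

**Theorem A.2.** *For every real array of order $N$, all orthonormal conditioned bases and all ranks $1\le R_k\le I_k$, the selection $J$ returned by CBAF satisfies $e(J)\le\sqrt N\,e^*$. In particular, for third-order arrays, $e(J)\le\sqrt3\,e^*\le3e^*$.*

*Proof.* For a selection $K$, let $D(K)$ be the total energy of the discarded basis vectors. By (2),

$$
D(K)=\sum_{k=1}^N\;\sum_{j\notin K_k}E^{(k)}_j=\sum_i c_i^2\cdot\#\{k: i_k\notin K_k\}.
$$

The count on the right is 0 if $i\in K$, and lies between 1 and $N$ otherwise. So (1) gives $e(K)^2\le D(K)\le N\,e(K)^2$.

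CBAF discards the smallest energies in every direction, so $J$ minimizes $D$. For an optimal selection $K^*$, therefore,

$$
e(J)^2\le D(J)\le D(K^*)\le N\,(e^*)^2. \qquad\blacksquare
$$
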